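# A Dichotomy for Register Automata over Ordered Real Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for register automata are parameterized by a theory, i.e., by the relations allowed in guards. Cassel, Howar, Jonsson, and Steffen asked which theories make the queries of such algorithms decidable. We answer this for equivalence of deterministic automata with constants, over all finite o-minimal theories of real or rational data that contain the order. This covers linear constraints over the rationals and polynomial and exponential constraints over the reals. There are only two possibilities. In the first, all relations reduce to comparing one sort key, and equivalence is in PSPACE for each fixed finite set of constants. In the second, finitely many constants and a fixed number of registers suffice to simulate two-counter machines. Equivalence is then undecidable, and some automaton accepts a language that has finite index for no tree oracle.

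## 1 Introduction

Register automata model components whose control flow depends on data. The $SL^*$ algorithm of Cassel et al. [3, 4] learns such models over a *theory* chosen by the user. It rests on two assumptions: that equivalence queries can be answered, and that the target language has finite index for a *tree oracle*, which summarizes the continuations of a prefix as a decision tree. Both assumptions are well understood for equality and for dense order. For which other relations the queries are decidable is left open in [3].

In this paper, we locate the border for deterministic automata with constants over *ordered real theories*. These are finite sets of o-minimal relations, of any arity, that include $<$. We call such a theory *order-like* if its relations can be evaluated by comparing values of a single piecewise monotone function. Our main result (Theorem 1) is that equivalence is decidable for every finite set of constants exactly when the theory is order-like. The same condition determines whether testing to a computable depth is complete, and whether the Myhill–Nerode theorem of [3] has a converse once auxiliary relations are allowed.

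**Illustrating example.** Consider the reals with $<$ and one of the relations
$$R_1:\ x^2+xy+y^2<1,\qquad\qquad R_2:\ x^2+\tfrac12xy+y^2<1 .$$
For $h(x)=x^3-x$ we have $h(x)-h(y)=(x-y)(x^2+xy+y^2-1)$. If we know where $x$ and $y$ lie relative to $\pm1/\sqrt3$, then comparing $h(x)$ with $h(y)$ decides both $x<y$ and $R_1(x,y)$. The first theory is therefore order-like, and equivalence is decidable.

The boundary of $R_2$ consists of the points $(A\cos t,A\cos(t+\theta))$, where $\cos\theta=-1/4$ and $A=1/\sin\theta$. Since $\theta/\pi$ is irrational, repeatedly passing from one coordinate to the other visits infinitely many values. Our results turn this into counters, so equivalence is undecidable for suitable constants.

**Main ideas.** We must obtain counters from *every* theory that is not order-like. There are three obstacles.

First, a guard may only reveal on which side of a curve a pair lies. We therefore store intervals that enclose the true values, and check the enclosures during the run.

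Second, a family of monotone functions may have infinite orbits although no single composition has one. This happens for $R_2$. We shrink the domains of the functions until their graph becomes a forest, and count along a tour of that forest.

Third, the functions may be hidden in relations of high arity, where guards cannot isolate them directly. We expose them with finite patterns of witnesses whose meaning is forced by counting arguments.

**Related work.** Register automata go back to Kaminski and Francez [12]. Equivalence of deterministic automata is decidable over dense orders [1] and over effective homogeneous structures [2]. Emptiness has also been studied over other linear orders [17], under general sufficient conditions on the domain [8], and for syntactically restricted uses of linear arithmetic [5]. Our decidability proof is the usual finite abstraction.

The closest undecidability results are those of Comon and Cortier [6], for increments, and of Demri and D'Souza [7], for domains with equality and the graph of an injective function without cycles. Michaliszyn [13] recently obtained counters from comparisons between words. These results treat particular domains or give sufficient conditions. We know of no earlier classification of linear or polynomial theories over dense domains.

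On the learning side, recent work improves the efficiency of tree queries [9], and Vaandrager and Midya [18] prove a Myhill–Nerode theorem for symbolic traces instead of data languages.

Several ingredients are borrowed. Order-like theories correspond to the $\omega$-categorical o-minimal structures described by Pillay and Steinhorn [16]. Making a local operation from a function of two variables is a classical step, also used in [15]. Shrinking domains to remove cycles is Gaboriau's idea for systems of isometries [11]. We prove the version that we need, in which no metric is preserved.

**Outline.** Sec. 2 contains definitions. Sec. 3 states the theorem and proves its positive half. Sec. 4 builds counters from functions, and Sec. 5 extracts the functions from relations. Sec. 6 gives applications, and Sec. 7 concludes.

## 2 Preliminaries

**Theories.** Fix an o-minimal expansion $\mathcal M$ of $(\mathbb R,<,+,1)$, and let $\mathcal D\subseteq\mathbb R$ be the universe of an elementary substructure. *Definable* means definable in $\mathcal M$ with parameters from $\mathcal D$. All rationals and all finite definable subsets of $\mathbb R$ lie in $\mathcal D$.

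An *ordered real theory* is a pair $T=\langle\mathcal D,\mathcal R\rangle$, where $\mathcal R$ is a finite set of definable relations that contains $<$. Examples are $\mathbb Q$ with linear constraints, the real algebraic numbers with polynomial constraints, and $\mathbb R$ with exponential polynomial constraints [19]. For finite $C\subseteq\mathcal D$, the theory $T[C]$ adds the unary relations $x=c$ for $c\in C$.

A *box* is a product of bounded open intervals. An *axis hyperplane* is a set $\{t\in\mathbb R^d:t_i=c\}$. An *arc* is a definable, continuous, strictly monotone function on an open interval.

We use the following standard facts [10, Chs. 3–4], which also hold with real parameters.

- Definable sets have cell decompositions, and definable unary functions are piecewise continuous and either constant or strictly monotone.
- In a definable family, the number of connected components is bounded. In particular, the finite members have bounded size.
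- The boundary of a definable set has empty interior, and $\dim(\overline X\setminus X)<\dim X$ for nonempty $X$.
- Only finitely many axis hyperplanes meet a set of dimension $e$ in dimension $e$.

By Baire's theorem, a definable set covered by countably many definable sets of dimension at most $e$ has dimension at most $e$.

**Register automata.** A *data word* is a sequence $w=\alpha_1(d_1)\dots\alpha_n(d_n)$ with actions $\alpha_i$ from a finite set and values $d_i\in\mathcal D$. We write $Acts(w)=\alpha_1\dots\alpha_n$, and extend $Acts$ to languages.

An *automaton* has finitely many locations, each accepting or rejecting and each with finitely many registers. The initial location has no registers. A transition reads $\alpha(p)$, checks a quantifier-free guard over $p$ and the registers, and fills the registers of its target with copies of these values. Automata are deterministic and complete.

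The existence of an accepted word with given actions is a first-order statement. It therefore makes no difference whether its values range over $\mathcal D$ or over $\mathbb R$, and we reason over $\mathbb R$.

**Tree oracles.** We recall the definition from [3]. A *tree oracle* for $\mathcal L$ assigns a tree-shaped register automaton $\mathcal O(u,V)$ to each data word $u$ and finite set $V$ of action sequences. Register $x_i$ of the tree holds the $i$th data value of the word. Started with the values of $u$, the tree classifies each $v$ with $Acts(v)\in V$ according to whether $uv\in\mathcal L$. Three conditions are required.

1. If $\mathcal O(u,V')$ and $\mathcal O(u',V')$ are isomorphic under a renaming of registers, the same holds for every $V\subseteq V'$.
2. Enlarging $V$ refines the initial guards.
3. The guard of each initial $\alpha$-transition is satisfied by a representative value $d$, and the subtree below it is isomorphic to $\mathcal O(u\alpha(d),\alpha^{-1}V)$.

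Two prefixes are equivalent if their trees are isomorphic, up to renaming, for all $V$. The language is *regular for $\mathcal O$* if this equivalence has finite index. This is the hypothesis of both the Myhill–Nerode theorem and the termination argument in [3].

## 3 Order-Like Theories

**Definition 1.** A theory $T$ is *order-like* if there are a finite partition of $\mathbb R$ into definable points and open intervals, called *pieces*, and a definable map $h:\mathbb R\to\mathbb R$, called the *key*, such that

- $h$ is continuous and strictly monotone on each interval piece, and
- for each $R\in\mathcal R$, the truth of $R(x_1,\dots,x_n)$ depends only on the pieces of the $x_i$ and on the comparisons between the $h(x_i)$. □

**Theorem 1 (Dichotomy).** Let $T$ be an ordered real theory.

**(A)** If $T$ is order-like, then for every finite $C\subseteq\mathcal D$:

1. Equivalence of automata over $T[C]$ is in PSPACE. Inequivalent automata with at most $n$ locations and $r\ge1$ registers each differ on a word of length at most $n^2(2qr)^{2r}$, where $q$ depends only on $T$ and $C$.
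2. For every language $\mathcal L$ accepted over $T[C]$, the word language $Acts(\mathcal L)$ is regular.
3. $T[C]$ has an extension by finitely many definable relations over which every accepted language is regular for some tree oracle.

**(B)** Otherwise, there are a finite $C\subseteq\mathcal D$ and a number $r$ such that, for automata over $T[C]$ with $r$ registers:

1. Emptiness, and hence equivalence, is undecidable. No computable function of the size of an automaton bounds the length of its shortest accepted word.
2. Some accepted language $\mathcal L$ has a nonregular $Acts(\mathcal L)$.
3. This $\mathcal L$ is regular for no tree oracle, whichever relations are added to the theory. □

**Frames and types.** A *frame* consists of pieces and a key as in the first item of Def. 1, such that the images of any two pieces are equal or disjoint.

The pieces of an order-like theory can be refined to a frame in which every $c\in C$ is a piece. To do so, collect the keys of $C$, the keys of the point pieces, and the finite endpoints of the images of the interval pieces. Then cut at all preimages of these values.

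The *type* of a tuple lists the pieces of its coordinates and the comparisons between their keys. With $q$ pieces, there are at most $(qr)^r$ types of $r$-tuples. Types have the *extension property*: if $\bar x$ and $\bar x'$ have the same type, then for every $y$ there is $y'$ such that $\bar xy$ and $\bar x'y'$ have the same type. Indeed, $h$ maps the piece of $y$ bijectively onto a point or an open interval, and the same coordinates of $\bar x$ and $\bar x'$ have their keys there.

*Proof of Theorem 1 (A).* Abstract a state of the product of two automata to its pair of locations and the type of its registers. Types determine guards through a fixed finite table. By the extension property, states with the same abstraction have the same abstract successors. Thus every abstract path from the initial state is realized by a data word.

There are at most $n^2(2qr)^{2r}$ abstract states, and their graph can be searched in polynomial space. This proves (A1). The abstract graph of a single automaton is a finite automaton for $Acts(\mathcal L)$, which proves (A2).

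For (A3), add the pieces and the relation $h(x)<h(y)$ to the theory. Given an automaton, let each location record the type of its registers. Let it also record which registers are copies of the same input position, and keep only one copy. Split transitions according to the type of the registers together with $p$. The new guards name the piece of $p$ and compare $h(p)$ with the neighboring register keys. By the extension property, every transition is enabled in every reachable state at its source location.

Let $\mathcal O(u,V)$ be the unfolding of this automaton, from the location reached by $u$, along the prefixes of $V$. Name each register by the input position that it holds. Condition 1 holds because isomorphisms restrict to smaller unfoldings. Condition 2 holds because the initial $\alpha$-guards do not depend on $V$. Condition 3 holds because subtrees are again unfoldings. Prefixes that reach the same location are equivalent, so the index is finite. □

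This oracle is built from the automaton. It establishes regularity, and is not meant as a black-box implementation.

## 4 Counting with Approximations

**Testable conditions.** A subset of $\mathbb R^n$ is *testable* if it is defined by an existential formula over $\mathcal R$ with constants from $\mathcal D$. An automaton checks such a condition by reading the constants and witnesses and then evaluating a guard. It stays deterministic, since auxiliary actions can name every choice.

A continuous function $f$ on a product of definable open intervals is *approximable* if the conditions $y<f(\bar x)$ and $y>f(\bar x)$, for $\bar x$ in its domain, are testable.

Approximable arcs include the identity. They are closed under inverses, composition, and restriction to definable open intervals. For example, if $g$ is increasing, then $y<g(f(x))$ holds iff some $z\in\operatorname{dom}g$ satisfies $z<f(x)$ and $y<g(z)$. In the same way, we may substitute approximable arcs into an approximable function that is monotone in each variable.

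**Definition 2.** A *walk scheme* is a finite list of rules $\rho=(s,f,s')$, where $s,s'$ belong to a finite set of *modes* and $f$ is an approximable arc.

An *instance* assigns to each rule bounded open intervals $J_\rho\subseteq\operatorname{dom}f$ and $J'_\rho$, with arbitrary real endpoints. The $J_\rho$ of rules with the same source mode must be disjoint, and so must the $J'_\rho$ of rules with the same target mode. An instance defines an injective partial map
$$F(s,x)=(s',f(x))\quad\text{if }x\in J_\rho\text{ and }f(x)\in J'_\rho .$$

The theory *counts* if there is a scheme that, for every $N$, has an instance with distinct iterates $z,F(z),\dots,F^N(z)$. □

**Lemma 1.** If $T$ counts, there are a finite $C$ and a number $r$ with the following property. From any two-counter machine one can compute an automaton over $T[C]$ with $r$ registers, such that erasing the auxiliary actions from $Acts(\mathcal L)$ leaves exactly the instruction sequences of halting computations.

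*Proof.* The automaton first reads an instance, a point $z_0=(s_0,x_0)$, and an open interval $W\ni x_0$. It checks the conditions of Def. 2 using the order. Put $z_i=F^i(z_0)$.

Each counter is stored as a mode $s$ and a closed interval $U$, initially $s_0$ and $[x_0,x_0]$. Call $(s,U)$ *away* if $s\ne s_0$ or $U\cap W=\emptyset$. The instructions are implemented as follows.

- *Increment.* Read a rule $\rho=(s,f,s')$ and an interval $U'$. Check that $U\subseteq J_\rho$, $f(U)\subseteq\operatorname{int}U'$, $U'\subseteq J'_\rho$, and $(s',U')$ is away. Store $(s',U')$.
- *Decrement.* Check that $(s,U)$ is away. Read a rule $\rho=(s',f,s)$ and an interval $U'$. Check that $U\subseteq J'_\rho\cap\operatorname{ran}f$ and $f^{-1}(U)\subseteq\operatorname{int}U'$. Store $(s',U')$.
- *Zero test.* Check that $s=s_0$ and $U\subseteq W$.

By monotonicity these are testable conditions on endpoints. They use a fixed number of constants and witnesses. A failed check leads to a rejecting sink, and the automaton accepts when the machine halts.

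For soundness, we claim that when the counter has value $n$, the point $z_n$ is defined and lies in $\{s\}\times U$, and none of $z_1,\dots,z_n$ lies in $\{s_0\}\times W$. An increment preserves this. A successful zero test forces $n=0$, and being away forces $n>0$. In a decrement, disjointness of the intervals $J'_\rho$ shows that $\rho$ is the rule that produced $z_n$. Hence $z_{n-1}\in\{s'\}\times U'$.

For completeness, take a halting computation with counter values at most $N$. Choose an instance in which $z_0,\dots,z_N$ are distinct. Choose $W$ so that $\{s_0\}\times\overline W$ contains none of $z_1,\dots,z_N$. Now choose the stored intervals around the true points, working backwards from the last instruction. By continuity, each can be made small enough to pass its checks. □

**Lemma 2.** If $\mathcal L$ is regular for some tree oracle, over any theory, then $Acts(\mathcal L)$ is regular.

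*Proof.* We claim that $\mathcal O(u,\{\sigma\})$ has a path labeled $\sigma$ from the root to an accepting location iff $uv\in\mathcal L$ for some $v$ with $Acts(v)=\sigma$. The "if" direction holds because the tree classifies $v$ correctly. The "only if" direction follows by induction on $\sigma$, using the representative values in Condition 3.

Equivalent prefixes therefore have the same set $\{Acts(v):uv\in\mathcal L\}$, so there are finitely many such sets. Every residual of $Acts(\mathcal L)$ is a union of them. □

These lemmas give Theorem 1 (B) for every theory that counts. Item (B1) follows from the undecidability of halting [14], since an accepted word is at least as long as the computation it encodes. For (B2) and (B3), use a machine that increments some number of times and then decrements to zero. It remains to prove that a theory that does not count is order-like.

**Orbits.** The *orbits* of a finite set $\Phi$ of arcs are the classes of the equivalence generated by $x\sim f(x)$ for $f\in\Phi$. They are *bounded* if their sizes have a common finite bound.

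**Lemma 3.** If a finite set $\Phi$ of approximable arcs has unbounded orbits, then $T$ counts.

*Proof.* We work on two copies $\{+,-\}\times\mathbb R$ of the line. Each $f\in\Phi$ gives two *generators*, one starting in each copy. They act as $f$, and change the copy iff $f$ is decreasing. A *letter* is a generator or its formal inverse, and a *word* is a composition of letters.

A word with nonempty domain acts as an approximable arc, and is increasing if it maps a copy to itself. We extend it continuously to the closure of its domain in $[-\infty,\infty]$.

Suppose that such a word $w$ has a fixed point in this closure, but is not the identity. Then some fixed point is an endpoint of an open interval without fixed points. Near that endpoint, either $w$ or $w^{-1}$ moves points towards it forever. A scheme with one rule shows that $T$ counts. So we may assume:

$(*)$ A word with nonempty domain that has a fixed point in the closure of its domain is the identity.

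A *restriction* $P$ assigns to each generator $g$ a closed subinterval $P_g$ of $\overline{\operatorname{dom}g}$, possibly empty. The multigraph $G_P$ has an edge from $z$ to $g(z)$ for each $z\in P_g$, and we traverse edges in both directions. Call a graph *long* if it has arbitrarily long simple paths. Our graphs have bounded degree, so this means that their components are unbounded in size. Deleting finitely many vertices or edges keeps a graph long. The full restriction is long by hypothesis.

*Step 1: There is a minimal long restriction.* The intersection $P$ of a chain of long restrictions is the intersection of a decreasing sequence $P^1,P^2,\dots$ from the chain. Fix $N$. Each $G_{P^k}$ has a simple path of length $N$ that avoids the endpoints of the original domains and ranges. After passing to a subsequence, these paths spell the same word and their starting points converge.

The limit path lies in $G_P$. If two of its vertices coincided, then by $(*)$ the word between them would be the identity. The approximating paths would then not be simple. So $G_P$ is long, and Zorn's lemma applies.

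Fix a minimal long $P$. Let $G^\circ$ consist of the edges based strictly between the endpoints of the intervals $P_g$. This graph is still long.

*Step 2: $G^\circ$ is a forest.* Suppose that it has a cycle, starting at $z$ and spelling $w$. Loops and pairs of parallel edges count as cycles. By $(*)$, $w$ is the identity. The points from which $w$ can be followed in $G_P$ form an interval $[a,b]$ with $a<z<b$. For each $y\in[a,b]$, the closed walk $\gamma_y$ that spells $w$ from $y$ is again a cycle: by $(*)$, any further coincidence of vertices would also occur in $\gamma_z$.

Some edge of $\gamma_a$, belonging to a generator $g$, is based at an endpoint of $P_g$, since otherwise $a$ could be decreased. Take $a'$ slightly above $a$. As $y$ ranges over $[a,a')$, the base of the corresponding edge of $\gamma_y$ sweeps out a half-open end segment $Z$ of $P_g$. The other $g$-edges of $\gamma_a$ have different bases. So if $a'$ is close enough to $a$, no other $g$-edge of these $\gamma_y$ is based in $Z$.

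Remove $Z$ from $P_g$. Each removed edge is bypassed by the rest of its cycle, so the components do not change. This contradicts minimality.

*Step 3: Touring the forest.* A *dart* is a directed edge of $G^\circ$, written $(\lambda,z)$ for a letter $\lambda$ applied at $z$. Fix a cyclic order on the letters, and put
$$F(\lambda,z)=(\mu,\lambda(z)),$$
where $\mu$ is the first letter after $\lambda^{-1}$ that gives a dart at $\lambda(z)$. This may be $\lambda^{-1}$ itself. The map $F$ permutes the darts.

A finite $F$-orbit is a closed walk in a forest, so it contains the reverse of each of its darts. With a dart leaving a vertex, it therefore contains the next dart leaving that vertex. Hence it contains all darts of its component. Since $G^\circ$ is long, $F$ has arbitrarily long segments of distinct iterates.

This remains true after we discard the finitely many darts whose head is an endpoint of some $P_g$ or $g(P_g)$. The remaining darts form finitely many sets $\{\lambda\}\times J$, with $J$ an open interval on which $\mu$ is constant. Take the letters as modes. For each such set, take a rule from $\lambda$ to $\mu$ that applies the arc underlying $\lambda$, with intervals $J$ and $\lambda(J)$. The disjointness conditions hold because $F$ is injective. Truncating to sufficiently large bounded intervals gives an instance for each $N$. □

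## 5 From Relations to Arcs

A set $B\subseteq\mathbb R^d$ is *detectable* if "the box $Q$ meets $B$" is a testable condition on the endpoints of $Q$. Coordinate projections of detectable sets are detectable. A *wall* is a definable axis hyperplane, or a set $\{t:t_j=f(t_i)\}$ with $i\ne j$ and $f$ an approximable arc.

We first cover detectable sets by walls, and then apply this to the boundaries of relations. We need a standard counting estimate.

**Lemma 4.** Let $X\subseteq\mathbb R^d$ be definable of dimension at most $e$. If $K\geq1$ disjoint open intervals are chosen on each axis, then $X$ meets $O(K^e)$ of their $K^d$ products. The constant depends only on $X$.

*Proof.* We prove this for the closed cells cut out by at most $K$ axis hyperplanes per axis, uniformly for definable families, by induction on $e$. For $e=0$, the sets have bounded size.

For $e>0$, move the hyperplanes slightly so that each meets $X$ in dimension below $e$. This changes the count by a factor of at most $3^d$. A cell that meets $X$ either contains a whole component of $X$ in its interior, or meets $X\cap H$ for one of the at most $dK$ hyperplanes $H$. The count is therefore $O(1)+dK\cdot O(K^{e-1})$. □

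**Lemma 5.** If $T$ does not count, then every detectable definable set $B\subseteq\mathbb R^d$ with empty interior is covered by finitely many walls.

*Proof.* We use induction on $d$. For $d=1$ the set is finite. Let $d\ge2$.

*Step 1: Locally, at most two coordinates are involved.* Apply cell decomposition and the monotonicity theorem. Outside a subset of dimension at most $d-2$, each point of $B$ lies in a rational box $Q$ of the following kind. Inside $Q$, the set $B$ is the graph of a continuous function $\beta$, which gives one coordinate $t_j$ in terms of the others and is defined on the whole base of $Q$. In each variable, $\beta$ is strictly increasing, strictly decreasing, or constant throughout.

This $\beta$ is approximable. Indeed, $y<\beta(\bar a)$ iff $B$ meets a box inside $Q$ on which $t_j>y$, $t_k<a_k$ for the increasing variables, and $t_k>a_k$ for the decreasing variables. The other inequality is symmetric.

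Suppose that $\beta$ depends on two variables. Fixing the others at rational values gives an approximable $g(x,y)$, strictly monotone in both. Choose a rational point $(x_0,y_0)$ in its domain and put $o=g(x_0,y_0)$. Let $\varphi$ and $\psi$ be the inverses of $g(\cdot,y_0)$ and $g(x_0,\cdot)$.

The function $m(x,y)=g(\varphi(x),\psi(y))$ is strictly increasing in both variables near $(o,o)$, and $m(x,o)=x$. Thus $f(x)=m(x,x)$ is an approximable arc with $f(o)=o$ and $f(x)>x$ for $x>o$. Its inverse has an infinite orbit, which contradicts Lemma 3.

Consequently, $B$ is a union of the following definable sets:

- a remainder of dimension at most $d-2$;
- the points near which $B$ is an axis hyperplane;
- for $i<j$, the sets $B_{ij}^+$ and $B_{ij}^-$ of points near which $B$ has the form $t_j=f(t_i)$, with $f$ continuous and strictly increasing or strictly decreasing, respectively.

The second set lies in finitely many axis hyperplanes, since each of these meets $B$ in dimension $d-1$.

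Let $Y_{ij}^\pm$ be the projection of $B_{ij}^\pm$ to coordinates $i,j$. It is a countable union of graphs of strictly monotone functions with the same direction. Hence it has dimension at most one, and contains no axis-parallel segment and no arc of the opposite direction. It is therefore a finite union of points and arcs of that direction.

We now treat $Y=Y_{ij}^+$. The decreasing case is the same with axis $j$ reversed.

*Step 2: $Y$ is detectable.* Given a box $I\times I'$ in the $(i,j)$-plane, consider the following condition. There are intervals $I_1<\dots<I_K$ in $I$, intervals $I'_1<\dots<I'_K$ in $I'$, and $K$ disjoint intervals on every other axis, such that $B$ meets all $K^{d-1}$ boxes obtained by choosing

- $I_l$ and $I'_l$, with the same index $l$, on axes $i$ and $j$, and
- any listed interval on each other axis.

For fixed $K$ this condition is testable. If $I\times I'$ meets $Y$, it holds for every $K$, by the local form of $B$.

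Conversely, the parts of $B$ other than $B_{ij}^+$ meet only $O(K^{d-2})$ of these boxes:

- For the remainder, this is Lemma 4.
- An axis hyperplane fixes one of the $d-1$ indices.
- A point or decreasing arc in the $(i,j)$-plane meets at most one rectangle $I_l\times I'_l$, so it also fixes an index.
- Any other pair of axes has independent indices, and a point or arc in that plane meets fewer than $2K$ of the $K^2$ rectangles.

For a sufficiently large fixed $K$, the condition thus forces one of the boxes to meet $B_{ij}^+$. Then $I\times I'$ meets $Y$.

*Step 3: The arcs of $Y$ are approximable.* Cut axis $i$ at finitely many definable points so that, over each remaining interval $I$, the set $Y$ consists of increasing arcs $f_1<\dots<f_m$. A *staircase* is a sequence of boxes over $I$, each meeting $Y$ and each lying entirely to the right of and below its predecessor. No increasing arc meets two boxes of a staircase.

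For $x\in I$, we have $y<f_l(x)$ iff there is a staircase of $m-l+1$ boxes to the left of $x$ and above $y$. Indeed, such a staircase meets some $f_{l'}$ with $l'\le l$, at an argument $x'<x$, and then $y<f_{l'}(x')<f_l(x)$. Conversely, take small boxes on $f_m,\dots,f_l$, at increasing arguments just below $x$.

Symmetrically, $y>f_l(x)$ iff there is a staircase of $l$ boxes to the right of $x$ and below $y$. Both conditions are testable by Step 2.

*Step 4: The remainder.* We now have a finite union $H$ of walls with $\dim(B\setminus H)\le d-2$. For each wall $t_j=f(t_i)$, add the hyperplanes $t_i=c$ at the finite endpoints $c$ of $\operatorname{dom}f$. Then $H$ is closed, and it is testable that the closure of a box avoids $H$.

A box meets $B\setminus H$ iff it contains a box that meets $B$ and whose closure avoids $H$. So $B\setminus H$ is detectable. Its projection to $\mathbb R^{d-1}$ is detectable and has empty interior. By induction, walls cover this projection, and the cylinders over them cover $B\setminus H$. □

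**Frames from arcs.** Let $\Phi$ be a finite set of arcs with bounded orbits, and let $h(x)$ be the least element of the orbit of $x$. Then $h$ is definable and is piecewise a composition of arcs from $\Phi$ and their inverses.

Take a finite definable set $E$ that contains the breakpoints of this description and the finite endpoints of all domains and ranges in $\Phi$. Close it under orbits. We may include any prescribed finite subset of $\mathcal D$ in $E$. The pieces are the points of $E$ and the intervals between them.

Each arc in $\Phi$ maps every piece that meets its domain onto a piece, so this is a frame. If the arcs are approximable, so is $h$ on each interval piece.

The *rank* of a tuple is the number of distinct keys among its coordinates outside $E$. A type $\tau$ of rank $d$ is parameterized homeomorphically by these keys. They range over an open convex set
$$\Delta=\{t:\ t_1<\dots<t_d,\ t_k\in J_k\},$$
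where the $J_k$ are pieces. In particular, types are connected.

**Lemma 6.** Suppose that $T$ does not count, and consider a frame built from approximable arcs. Let $R\in\mathcal R$ be constant on every type of rank greater than $d\geq 1$. For a type $\tau$ of rank $d$, let $S\subseteq\Delta$ be the set where $R$ holds. Then the boundary of $S$ in $\Delta$ is covered by finitely many walls.

*Proof.* Consider boxes $Q=I_1\times\dots\times I_d$ with closure in $\Delta$. A *slice* along axis $k$ is a subset of $\prod_{l\ne k}I_l$ obtained from $S\cap Q$ by fixing $t_k$. Call $Q$ *simple* if it has finitely many distinct slices along every axis. Equivalently, $S\cap Q$ is a finite union of products of subsets of the axes.

The number of slices along an axis is finite iff there are only finitely many arguments at which the slice is not locally constant. These arguments form a definable family of sets. Hence there is $K\ge2$ such that $Q$ is simple iff it has fewer than $K$ slices along each axis.

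Let $B$ be the definable set of points in $\Delta$ that lie in no simple box. It is contained in the boundary of $S$, so it has empty interior. If $\overline Q$ avoids $B$, then finitely many simple boxes cover $\overline Q$, and $Q$ is simple. Thus an arbitrary box meets $B$ iff it contains the closure of a box $Q$ that is not simple. To detect $B$, it suffices to show that not being simple is testable.

The difficulty is that equality of keys need not be testable. Let *block $k$* consist of the coordinates of $\tau$ with key $t_k$. A *value* for this block assigns to each of its coordinates a number in the piece prescribed by $\tau$, with key in $I_k$. Being a value is testable. The *pattern* of a value consists of the comparisons between its keys. The value is *exact* if these keys are all equal. Let $\pi$ bound the number of patterns.

One value for each block, together with the constant coordinates of $\tau$, gives a tuple. Since $I_1<\dots<I_d$, its type is determined by the patterns. This type is $\tau$ if all values are exact, and has rank greater than $d$ otherwise.

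Two values for block $k$ are *separated* if some common choice for the other blocks completes them to tuples on which $R$ differs. We claim that $Q$ is not simple iff some block has $\pi K$ pairwise separated values. The latter condition is testable.

If $Q$ is not simple, exact values suffice. Conversely, among $\pi K$ pairwise separated values, $K$ have the same pattern. The tuples that separate any two of these have the same type, and $R$ is not constant on it. That type must be $\tau$, so all values involved are exact. We obtain $K$ distinct slices, which proves the claim.

By Lemma 5, finitely many walls cover $B$. Let $X$ be the rest of the boundary of $S$. Inside a simple box, the boundary lies in finitely many axis hyperplanes, so countably many cover $X$. Remove the finitely many axis hyperplanes that meet $X$ in dimension $\dim X$. What remains is a countable union of sets of smaller dimension, and so has smaller dimension. Repeating this covers $X$ by finitely many definable axis hyperplanes. □

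**Theorem 2.** An ordered real theory that does not count is order-like.

*Proof.* By Lemma 3, every finite set of approximable arcs has bounded orbits, and so yields a frame. We show by downward induction on $d$ that there is such a frame in which every $R\in\mathcal R$ is constant on each type of rank greater than $d$. When $d$ is the largest arity, the frame with one piece and $h(x)=x$ suffices.

Assume the claim for some $d\ge1$. Apply Lemma 6 to every relation and every type of rank $d$. Add the arcs of the resulting walls to $\Phi$, and the positions of their hyperplanes to $E$. This gives a new frame with key $h'$ and cut set $E'$.

The new type of a tuple determines its old type. Indeed, the new piece of $x$ determines its old piece and the new piece of $h(x)$. Moreover, $h'(h(x))=h'(x)$, and new pieces and new keys determine the order between any two numbers. The rank of a tuple cannot increase.

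So a new type $\tau'$ of rank at least $d$ lies in an old type $\tau$ of rank at least $d$. If the rank of $\tau$ exceeds $d$, then $R$ is constant on $\tau'$ by assumption. Otherwise, the old keys $t_1,\dots,t_d$ of each tuple in $\tau'$ lie in distinct new orbits outside $E'$. They therefore avoid all the walls, and hence the boundary of $S$. Since $\tau'$ is connected, $R$ is constant on it. This proves the claim for $d-1$.

Finally, a type of rank zero is a single tuple. So at $d=0$, all relations are constant on all types. □

Theorem 2 and Lemmas 1 and 2 complete the proof of Theorem 1.

## 6 Applications

**Binary relations.** The boundary of a binary relation is a finite union of points, axis-parallel intervals, and graphs of arcs. We call these its *boundary arcs*. They give a direct criterion.

**Corollary 1.** An ordered real theory with relations of arity at most two is order-like iff its boundary arcs, taken together, have bounded orbits.

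*Proof.* Suppose that the orbits are bounded, and build a frame from the arcs. Include in $E$ the coordinates of the remaining boundary points and the positions of the axis-parallel intervals. Types of rank two then avoid all boundaries. On a type of rank one, a relation changes value at only finitely many keys, which we add to $E$. Now every relation is constant on every type.

Conversely, take a frame for an order-like theory. Types of rank two are open, so each boundary arc $f$ satisfies $h(f(x))=h(x)$ for all but finitely many $x$. The fibers of $h$ have bounded size, and the exceptions merge only finitely many of them. □

Table 1 lists examples. In the last two rows $0<\theta<\pi$, and the boundary arcs take $\cos t/\sin\theta$ to $\cos(t\pm\theta)/\sin\theta$. Fixing arguments at constants preserves being order-like, so a relation such as $x+y<z$ falls on the undecidable side.

| Relations besides $<$ | Boundary arcs generate | Case |
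|---|---|---|
| $x+y=0,\ \ xy=1$ | a group of order 4 | (A) |
| $x+y=1,\ \ xy=1$ | a group of order 6 | (A) |
| $x+y=0,\ \ x+y=1$ | a translation | (B) |
| $y<2x$ | a dilation | (B) |
| $x^2-2xy\cos\theta+y^2<1,\ \ \theta/\pi\in\mathbb Q$ | bounded orbits | (A) |
| $x^2-2xy\cos\theta+y^2<1,\ \ \theta/\pi\notin\mathbb Q$ | infinite orbits | (B) |

Table 1: Some theories over $\mathbb R$ and their case in Theorem 1.

**Finitely many types.** General decidability results such as [2] assume that tuples of each length fall into finitely many classes. For ordered real theories, this assumption is necessary.

**Corollary 2.** For an ordered real theory $T$, equivalence over $T[C]$ is decidable for every finite $C$ iff $T$ has finitely many first-order types of each arity, i.e., iff it is $\omega$-categorical.

*Proof.* If $T$ is order-like, the extension property shows that frame types determine first-order types. Conversely, suppose that there are finitely many first-order types of each arity. The same holds after adding constants. Each type is then defined by one formula, so the types have the extension property. The argument for (A2) applies and excludes (B2). Hence $T$ is order-like. □

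**Equivalence queries by testing.** The teacher in [3] looks for counterexamples by exploring all behavior up to increasing depth. For an order-like theory and a known bound on the size of the target, (A1) gives a depth at which this search can stop. One test for each action sequence and each type of its values suffices. For every other ordered real theory, (B1) shows that with suitable constants no such depth is computable, even when the hypothesis accepts nothing.

## 7 Conclusions

For finite o-minimal theories with order, deterministic register automata with constants either compare values of one sort key or can simulate counter machines. This one distinction governs decidability of equivalence, completeness of testing to a computable depth, and the existence of tree oracles of finite index after extending the theory. Beyond order-like theories, guarantees of these kinds require restrictions on the automata themselves.

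Our proof uses the order, a dense domain, and constants. It does not classify theories without order or over the integers, and it leaves open whether the constants in (B) can be avoided. We also do not know whether one can decide, from a list of polynomial constraints, which case applies.

## References

1. M. Benedikt, C. Ley, and G. Puppis. What you must remember when processing data words. In *AMW '10*, 2010.
2. M. Bojańczyk, B. Klin, and S. Lasota. Automata theory in nominal sets. *Logical Methods in Computer Science*, 10(3), 2014.
3. S. Cassel, F. Howar, B. Jonsson, and B. Steffen. Learning extended finite state machines. In *SEFM '14*, vol. 8702 of *LNCS*, 2014.
4. S. Cassel, F. Howar, B. Jonsson, and B. Steffen. Active learning for extended finite state machines. *Formal Aspects of Computing*, 28(2):233–263, 2016.
5. Y.-F. Chen, O. Lengál, T. Tan, and Z. Wu. Register automata with linear arithmetic. In *LICS '17*, 2017.
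6. H. Comon and V. Cortier. Flatness is not a weakness. In *CSL '00*, vol. 1862 of *LNCS*, 2000.
7. S. Demri and D. D'Souza. An automata-theoretic approach to constraint LTL. *Information and Computation*, 205(3):380–415, 2007.
8. S. Demri and T. Gu. Robustness of constraint automata for description logics with concrete domains. arXiv:2601.19644, 2026.
9. S. Dierl, P. Fiterau-Brostean, F. Howar, B. Jonsson, K. Sagonas, and F. Tåquist. Scalable tree-based register automata learning. In *TACAS '24*, 2024.
10. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
11. D. Gaboriau. Générateurs indépendants pour les systèmes d'isométries de dimension un. *Annales de l'Institut Fourier*, 47(1):101–122, 1997.
12. M. Kaminski and N. Francez. Finite-memory automata. *Theoretical Computer Science*, 134(2):329–363, 1994.
13. J. Michaliszyn. Undecidability of reachability for constraint automata on words. arXiv:2610.15875, 2026.
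14. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
15. Y. Peterzil and S. Starchenko. A trichotomy theorem for o-minimal structures. *Proc. London Math. Soc.*, 77(3):481–523, 1998.
16. A. Pillay and C. Steinhorn. Definable sets in ordered structures I. *Trans. Amer. Math. Soc.*, 295(2):565–592, 1986.
17. L. Segoufin and S. Toruńczyk. Automata based verification over linearly ordered data domains. In *STACS '11*, 2011.
18. F. Vaandrager and A. Midya. A Myhill-Nerode theorem for register automata and symbolic trace languages. arXiv:2007.03540, 2020.
19. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9(4):1051–1094, 1996.
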